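\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bex}{\bar\eta_x}
\newcommand{\bey}{\bar\eta_y}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks[4]

\begin{document}

\title{The Exact Complexity of Alternating Gradient-Descent-Ascent with Momentum for Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal alternating gradient-descent-ascent (AltGDA) with momentum is a single-loop algorithm for regularized nonconvex-strongly-concave minimax problems. Its best reported complexity is $\cO(\kappa^{11/6}\epsilon^{-2})$, where $\kappa$ is the condition number and $\epsilon$ is the target gradient norm of the primal objective. We prove that its optimally tuned complexity is $\Theta(\kappa^{5/4}\epsilon^{-2})$. The upper bound leaves the updates unchanged and allows non-smooth convex regularizers in both variables. The lower bound covers all constant learning rates and momentum coefficients, including negative momentum. The optimal ascent momentum is $\gamma=1-\Theta(\kappa^{-1/4})$. The classical choice $\gamma=1-\Theta(\kappa^{-1/2})$ gives no acceleration: its complexity has the same order as with no momentum. We also determine, up to a constant factor, the largest descent learning rate that guarantees global convergence.
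\end{abstract}

\begin{IEEEkeywords}
Minimax optimization, alternating gradient descent ascent, momentum, complexity, lower bound.
\end{IEEEkeywords}

\section{Introduction}
Generative adversarial networks \cite{gan} and distributionally robust models \cite{sinha} are trained by solving problems of the form $\min_x\max_y f(x,y)$. The usual tool is gradient-descent-ascent (GDA) or its alternating version (AltGDA), with a momentum term for each player. The basic setting for studying these algorithms takes $f$ nonconvex in $x$ and strongly concave in $y$, with condition number $\kappa$. There, GDA and AltGDA without momentum find an $\epsilon$-critical point of $\max_y f(\cdot,y)$ in $\cO(\kappa^2\epsilon^{-2})$ iterations \cite{lin,bot}. The optimal first-order complexity is $\sqrt\kappa\,\epsilon^{-2}$ up to logarithms \cite{linopt,zhang,li}, but the algorithms that attain it smooth the objective around a proximal center.

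Chen, Ma and Zhou \cite{source} asked how much of this gap can be closed by momentum alone. Their algorithm, proximal-AltGDAm, uses heavy-ball momentum in the descent step and Nesterov's momentum in the ascent step. With the classical coefficient $\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, they reported the complexity $\cO(\kappa^{11/6}\epsilon^{-2})$. A comparison of two upper bounds does not show that momentum helps. Nor does it say how momentum should be tuned, or whether a better tuning would reach $\sqrt\kappa\,\epsilon^{-2}$. This paper answers all three questions.

\subsection{Our Contribution}
Write $b=1-\gamma$. For every $b\in[\kappa^{-1/2},1]$, we prove that the complexity of proximal-AltGDAm, optimized over its other three parameters, is
\begin{align}
\Theta\Big(\Big(\frac{\kappa}{b}+\kappa^{3/2}b\Big)\epsilon^{-2}\Big). \label{eq:law}
\end{align}
Both ends of this range give $\kappa^{3/2}$. The minimum is $\kappa^{5/4}$, attained at $b=\kappa^{-1/4}$, and no choice of the four parameters does better. Hence momentum does accelerate AltGDA, by a factor of order exactly $\kappa^{1/4}$, but only at a coefficient different from the one used in convex optimization. Table~\ref{table1} summarizes the comparison. The gain comes entirely from the ascent momentum. Removing the heavy-ball term or updating simultaneously leaves \eqref{eq:law} unchanged.

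The analyses in \cite{lin,bot,source} bound the error of $y_t$ for an arbitrary path $x_t$, along which the best response may move $\kappa$ times faster than $x_t$. We use the fact that both players follow gradients of the same function. Summing a saddle inequality over all pairs of iterates shows that, at the optimal tuning, $y_t$ moves only $\cO(\sqrt\kappa)$ times faster than $x_t$ in mean square. For the lower bound, we construct exact drifting and rotating trajectories on problems with at most seven variables.

\begin{table}[t]
\caption{Complexity of single-loop GDA-type algorithms without smoothing, for stationarity of the primal objective.}
\label{table1}
\centering
\begin{tabular}{lcc}
\hline
 & $1-\gamma$ & Complexity\\ \hline
GDA \cite{lin} & $1$ & $\cO(\kappa^2\epsilon^{-2})$\\
AltGDA \cite{bot} & $1$ & $\cO(\kappa^2\epsilon^{-2})$\\
AltGDAm \cite{source} (see Remark 2) & $\Theta(\kappa^{-1/2})$ & $\cO(\kappa^{11/6}\epsilon^{-2})$\\ \hline
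\textbf{This paper} & $1$ or $\kappa^{-1/2}$ & $\Theta(\kappa^{3/2}\epsilon^{-2})$\\
\textbf{This paper} & $\kappa^{-1/4}$ & $\Theta(\kappa^{5/4}\epsilon^{-2})$\\
\textbf{This paper} & any & $\Omega(\kappa^{5/4}\epsilon^{-2})$\\ \hline
\end{tabular}
\end{table}

\subsection{Other Related Work}
\noindent\textbf{Algorithms with smoothing:}
Smoothed AltGDA needs $\cO(\kappa\epsilon^{-2})$ iterations for stationarity of $f$, and a separate final phase converts its output into a critical point of the primal objective \cite{yang}. The single-loop method of \cite{zxs} has a moving proximal center and attains $\cO(\sqrt\kappa\epsilon^{-2})$ for stationarity of $f$ and of the Moreau envelope. These methods and the nested-loop methods of \cite{linopt,zhang} have smaller oracle complexity than \eqref{eq:law}. Our lower bound shows that tuning the momentum cannot replace their additional machinery.

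\noindent\textbf{GDA-type algorithms with momentum:}
Negative momentum makes AltGDA converge on bilinear \cite{gidel} and convex-concave \cite{shugart} problems. A mirror descent ascent method with momentum is analyzed in \cite{huang} under a geometry-dependent criterion. Its Euclidean complexity is computed in \cite{source} to be $\cO(\kappa^3\epsilon^{-2})$.

\noindent\textbf{Lower bounds for specific algorithms:}
Without momentum, a learning rate ratio of order $\kappa$ is necessary and sufficient for local convergence of GDA \cite{lilocal}. When strong concavity is relaxed to the Polyak--{\L}ojasiewicz condition, tuned GDA has complexity $\Theta(\kappa^2\epsilon^{-2})$ \cite{ha}. That work turns inner noise into outer error with a quadratic similar to our \eqref{eq:driftmodel}. Circular trajectories were used in \cite{goujaud} to rule out acceleration of the heavy-ball method in minimization.

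\noindent\textbf{Proof techniques:}
Weighted sums of convexity inequalities over pairs of times are the multipliers of Zames and Falb \cite{zf}. They were brought to optimization in \cite{lrp}, and related quadratic constraints were applied to monotone games in \cite{iqc}. Our proof depends on a particular multiplier that inverts the momentum recursion, and on using it in opposite time directions for $f(\cdot,y)$ and for the primal regularizer. To control the initial transient, we adapt the Moreau envelope argument of \cite{davis,lin}.

\section{Problem Formulation and Preliminaries}
We study the regularized problem
\begin{align}
\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}F(x,y):=f(x,y)+g(x)-h(y). \tag{P}
\end{align}
Convex constraints are included in $g$ and $h$. Let $\Phi(x)=\max_y\{f(x,y)-h(y)\}$, let $y^*(x)$ be the maximizer, and let $\Psi=\Phi+g$ be the primal objective. We write $|\cdot|$ for the Euclidean norm and $\nabla_1f,\nabla_2f$ for the partial gradients.

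\begin{assum}\label{as}
Problem $\mathrm{(P)}$ satisfies:
\begin{enumerate}
\item $\nabla f$ is $L$-Lipschitz on $\R^{n_x}\times\R^{n_y}$, and every $f(x,\cdot)$ is $\mu$-strongly concave;
\item $g$ and $h$ are proper, closed and convex;
\item $\Psi$ is bounded below.
\end{enumerate}
\end{assum}

No bounded domain or level set is required. Put $\kappa=L/\mu$.

\begin{proposition}[\cite{lin,chen}]\label{p:phi}
Under Assumption~\ref{as}, $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$ is $L(1+\kappa)$-Lipschitz.
\end{proposition}

Our \textbf{convergence criterion} is $\cG(x)\le\epsilon$, where
\[
\cG(x):=\mathrm{dist}\big(0,\nabla\Phi(x)+\partial g(x)\big).
\]
This quantity dominates the norm of the proximal gradient mapping used in \cite{source}. Both equal $|\nabla\Phi(x)|$ when $g=0$, as in our hard instances. Thus all our bounds hold for both criteria.

For worst-case statements, consider all problems satisfying Assumption~\ref{as} and all initial points with
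\begin{align}
y_0=y^*(x_0),\quad \Psi(x_0)-\inf\Psi+\frac{\cG(x_0)^2}{L\kappa}\le\Delta. \label{eq:class}
\end{align}
When $g=0$, Proposition~\ref{p:phi} shows that $\cG(x_0)^2/(L\kappa)$ is at most four times the function gap. For general $g$, one proximal gradient step on $\Psi$ makes it at most a constant times the original gap. The exact warm start strengthens the lower bound, and Theorem~\ref{t:upper} also covers inexact $y_0$.

Let $T(\epsilon)$ be the supremum over this class of the first index $t$ with $\cG(x_t)\le\epsilon$. As in \cite{lin,bot,source}, the parameters of the algorithm may depend on $L$ and $\mu$ but not on $\epsilon$. The complexity coefficient of a parameter choice is
\[
\mathsf T:=\limsup_{\epsilon\to0}\frac{\epsilon^2\,T(\epsilon)}{L\Delta}.
\]
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Proximal Alternating GDA with Momentum}
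Algorithm~\ref{alg} is the method of \cite{source}, built from the momentum schemes of \cite{polyak,nesterov}. An iteration costs two partial gradients and two proximal mappings.

\begin{algorithm}
\caption{Proximal-AltGDAm \cite{source}}\label{alg}
\textbf{Input:} $x_{-1}=x_0$, $y_{-1}=y_0$, $\eta_x,\eta_y>0$, $\beta,\gamma\in(-1,1)$.\\
\textbf{For} $t=0,1,2,\ldots$
\begin{align*}
\widetilde x_t&=x_t+\beta(x_t-x_{t-1}),\\
x_{t+1}&=\prox{\eta_xg}\big(\widetilde x_t-\eta_x\nabla_1f(x_t,y_t)\big),\\
\widetilde y_t&=y_t+\gamma(y_t-y_{t-1}),\\
y_{t+1}&=\prox{\eta_yh}\big(\widetilde y_t+\eta_y\nabla_2f(x_{t+1},\widetilde y_t)\big).
\end{align*}
\end{algorithm}

We define the damping and the effective learning rates by
\[
b=1-\gamma,\qquad \bex=\frac{\eta_x}{1-\beta},\qquad \bey=\frac{\eta_y}{b}.
\]
Informally, the ascent momentum has two opposite effects. First, it reduces the lag. If $x_t$ moves at unit speed, $y^*(x_t)$ can move at speed $\sqrt\kappa$ indefinitely, and $y_t$ then trails it by about $\kappa^{3/2}b$. This produces the second term of \eqref{eq:law}. Second, it delays the reaction of $y_t$ by about $1/b$ iterations. Under a bilinear coupling this delay amplifies the rotation of the iterates unless $L\bex=\cO(b/\kappa)$. This produces the first term. The next two sections make both statements precise.

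\section{Convergence and Computation Complexity of Proximal-AltGDAm}
In this section the parameters satisfy
\begin{align}
\eta_y=\frac1{2L},\quad|\beta|\le\frac14,\quad\frac1\kappa\le b\le1,\quad\eta_x\le\frac{c_0b}{L\kappa}, \label{eq:par}
\end{align}
where $c_0$ is a sufficiently small absolute constant. We start from any points that admit subgradients $\xi_0\in\partial g(x_0)$ and $\zeta_0\in\partial h(y_0)$. For $t\ge1$, let $\xi_t\in\partial g(x_t)$ and $\zeta_t\in\partial h(y_t)$ be the subgradients produced by the proximal steps. Define
\begin{gather*}
d_t=x_t-x_{t-1},\qquad p_t=y_t-y_{t-1},\\
u_0=\nabla_1f(x_0,y_0)+\xi_0,\qquad\rho_t=\nabla_2f(x_t,y_t)-\zeta_t,\\
\Delta_t=\Psi(x_t)-\inf\Psi,\qquad J=\frac{|u_0|^2}{L}+\frac{|\rho_0|^2}{L^2\eta_xb^2},
\end{gather*}
with $d_t=p_t=0$ for $t\le0$. If $y_0=y^*(x_0)$, we can take $\rho_0=0$ and $J=\cG(x_0)^2/L$.

The next three statements use the normalization $L=1$, obtained by dividing $F$ by $L$. For a window $0\le s<T$, put
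\[
\Sigma^x_{s,T}=\sum_{t=s+1}^T|d_t|^2,\quad
\Sigma^y_{s,T}=\sum_{t=s}^T|\rho_t|^2+b^2\!\sum_{t=s+1}^T|p_t|^2.
\]
Let $J_0=J$ and $J_s=0$ for $s\ge1$. Boundary terms are measured by $\ell_t=|d_t|+|d_{t-1}|+|p_t|+|p_{t-1}|$, so that $\ell_0=0$. The symbol $C'$ denotes a factor bounded by a fixed polynomial in $\kappa$ and $1/\eta_x$. The main estimate bounds the motion of the ascent player by that of the descent player.

\begin{proposition}\label{p:track}
Let Assumption~\ref{as} and \eqref{eq:par} hold with $L=1$. Then
\[
\Sigma^y_{s,T}\le C\Big(\kappa b^2+\frac1b\Big)\big(\Sigma^x_{s,T}+\eta_xJ_s\big)+C'(\ell_s+\ell_T)^2.
\]
\end{proposition}

For $b\ge\kappa^{-1/3}$, this says that $\sum|p_t|^2$ is at most $C\kappa\sum|d_t|^2$ plus boundary terms, whereas the Lipschitz constant of $y^*$ suggests the factor $\kappa^2$. The ascent steps therefore increase $F$ too little to offset the descent steps, which gives the following bound.

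\begin{proposition}\label{p:desc}
Under the same conditions,
\[
\Sigma^x_{s,T}\le C\eta_x(\Delta_s+J_s)+C'(\ell_s+\ell_T)^2.
\]
\end{proposition}

The terminal boundary term can then be removed.

\begin{coro}\label{c:inf}
Under the same conditions, for all $s\ge0$,
\begin{align*}
\Sigma^x_{s,\infty}&\le C\eta_x(\Delta_s+J_s)+C'\ell_s^2,\\
\Sigma^y_{s,\infty}&\le C(\kappa b^2+b^{-1})\,\eta_x(\Delta_s+J_s)+C'\ell_s^2.
\end{align*}
\end{coro}

We now state the convergence result for general $L$.

\begin{thm}[Global convergence]\label{t:upper}
Let Assumption~\ref{as} and \eqref{eq:par} hold.

(a) Every limit point of $\{x_t\}$ is a critical point of $\Psi$, and
\[
\sum_{t\ge1}\cG(x_t)^2\le C\Big(\frac1{\eta_x}+L^2\kappa^3b^2\eta_x\Big)(\Delta_0+J).
\]

(b) If $b\ge\kappa^{-1/2}$ and $\eta_x=\frac{c_0}{L}\min\{\frac b\kappa,\frac1{\kappa^{3/2}b}\}$, there is $T_0\le C\kappa^{C}$ such that
\[
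\sum_{t>T_0}\cG(x_t)^2\le C\Big(\frac\kappa b+\kappa^{3/2}b\Big)L\Big(\Delta_0+\frac J\kappa\Big).
\]
In particular, $\gamma=1-\kappa^{-1/4}$ and $\eta_x=c_0/(L\kappa^{5/4})$ give, for every $\epsilon>0$,
\[
T(\epsilon)\le T_0+1+C\kappa^{5/4}L\Delta\epsilon^{-2}.
\]
\end{thm}

Part (a) already gives the exponent $5/4$, with no burn-in. Part (b) shows that a large initial gradient does not hide a further power of $\kappa$.

\textbf{Remark 1.} With the parameters of part (b), an approximate warm start with $|\rho_0|^2\le L\Delta/\kappa^{3/2}$ preserves the bound. From any $y$, the accelerated proximal gradient method applied to $F(x_0,\cdot)$ produces one in $\cO\big(\sqrt\kappa\log(2\kappa+\kappa L|y-y^*(x_0)|^2/\Delta)\big)$ steps, independently of $\epsilon$.

\textbf{Remark 2.} The bound $\kappa^{11/6}$ in \cite{source} rests on Proposition~3 of that paper, by which $|y_t-y^*(x_t)|$ would decay geometrically whenever the increments of $x_t$ are bounded. The example in Appendix~\ref{a:drift} shows that this is false in general, and we do not use it. Theorem~\ref{t:upper}(a) nevertheless confirms the order $\kappa^{11/6}$ for the parameters of \cite{source} when $\kappa$ is large, $\eta_y$ is halved and $y_0$ is warm-started.

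\section{Lower Bound for All Parameter Choices}
We now allow arbitrary $\eta_x,\eta_y>0$ and $\beta,\gamma\in(-1,1)$, and assume $\kappa\ge\kappa_0$ for a large absolute constant $\kappa_0\ge256$. In the next three propositions we rescale the function and the variables so that $L=\Delta=1$.

Call a function $f_1$ a \emph{model} if $\nabla f_1$ is $\frac12$-Lipschitz, $f_1(x,\cdot)$ is $2\mu$-strongly concave, and $\Phi_1=\max_yf_1(\cdot,y)$ is bounded below. Let $x^{(1)}$ be the first coordinate of $x$ and $e_1$ its unit vector. An \emph{orbit with tilt $\sigma\ge0$ and level $G>0$} is a sequence $(X_t,Y_t)_{t\in\mathbb Z}$ such that, for some model $f_1$:
\begin{itemize}
\item it obeys the updates of Algorithm~\ref{alg} for the objective $f_1-\sigma x^{(1)}$ with $g=h=0$;
\item $|\nabla\Phi_1(X_t)-\sigma e_1|\ge G$ for all $t\ge0$;
\item $X^{(1)}_t=t$ if $\sigma>0$.
\end{itemize}
An orbit need not start at rest or at a best response. The following result shows that this does not matter.

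\begin{proposition}\label{p:plant}
If there is an orbit with tilt $\sigma$ and level $G$, then $T(\epsilon)\ge G^2/(32\sigma\epsilon^2)$ for all sufficiently small $\epsilon$. For $\sigma=0$ this means $T(\epsilon)=\infty$.
\end{proposition}

Our first family of orbits moves along a line with a constant lag.

\begin{proposition}\label{p:drift}
Let $\eta_y\le16$. There is a continuous function $k\mapsto\sigma_k$ on $[0,\sqrt{\kappa/96}]$ with
\[
\sigma_0=\frac1{\bex},\qquad\sigma_k\le\frac1{\bex}-\frac{k^2}{2\bey},
\]
such that, whenever $\sigma_k\ge0$, there is an orbit with tilt $\sigma_k$ and level $\max\{\sigma_k,\,k\kappa/(48\bey)\}$.
\end{proposition}

The second family limits the learning rates.

\begin{proposition}\label{p:rot}
There is an orbit with tilt zero in each of the following cases, where $C_1$ is an absolute constant:
\begin{enumerate}
\item $\eta_y>16$;
\item $\eta_y\le16$, $\gamma\ge0.9$ and $\bex\ge C_1(b+\kappa^{-1/2})/\kappa$.
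\end{enumerate}
\end{proposition}

In the second case the orbit is a circle. When $b$ is very small, the model is not quadratic: we couple $y$ to a resonant mode, which creates friction that the algorithm cannot tune away. The three propositions combine as follows.

\begin{thm}[Lower bound]\label{t:lower}
Let $\kappa\ge\kappa_0$ and fix any parameters of Algorithm~\ref{alg}. For all sufficiently small $\epsilon$,
\[
T(\epsilon)\ge c\Big(\frac1{\bex}+\frac{\kappa^3\bex}{\bey^2}\Big)\frac{\Delta}{\epsilon^2}.
\]
Moreover, $T(\epsilon)=\infty$ for all sufficiently small $\epsilon$ unless
\begin{align}
L\eta_y\le16\quad\text{and}\quad L\bex<C_1\frac{b+\kappa^{-1/2}}{\kappa}. \label{eq:nec}
\end{align}
\end{thm}

Under \eqref{eq:par}, the coefficient in this bound matches the one in Theorem~\ref{t:upper}(a). For $b\ge\kappa^{-1/2}$, \eqref{eq:nec} shows that the restriction on $\eta_x$ in \eqref{eq:par} is necessary up to a constant. Optimizing over the parameters gives our main result.

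\begin{thm}[Exact complexity]\label{t:main}
Let $\kappa\ge\kappa_0$. For every fixed $b\in[\kappa^{-1/2},1]$,
\[
\inf_{\eta_x,\eta_y,\beta}\mathsf T=\Theta\Big(\frac\kappa b+\kappa^{3/2}b\Big).
\]
The infimum over all four parameters is $\Theta(\kappa^{5/4})$. Any tuning with $\mathsf T=\cO(\kappa^{5/4})$ as $\kappa\to\infty$ satisfies
\[
1-\gamma=\Theta(\kappa^{-1/4}),\quad L\eta_y=\Theta(1),\quad L\bex=\Theta(\kappa^{-5/4}).
\]
\end{thm}

\textbf{Remark 3.} Theorems~\ref{t:upper}--\ref{t:main} remain true if the ascent step uses $x_t$ in place of $x_{t+1}$. See Appendix~\ref{a:sim}.

\section{Conclusion}
Optimally tuned momentum lowers the complexity of proximal-AltGDA from $\Theta(\kappa^{3/2}\epsilon^{-2})$ to $\Theta(\kappa^{5/4}\epsilon^{-2})$, and the tuning that does so is determined up to constant factors in $1-\gamma$, $\eta_y$ and $\bex$. The lower bound concerns the iterates themselves and constant parameters that do not depend on $\epsilon$. It does not cover schedules, restarts or a final refinement phase. It would be interesting to know whether the optimal momentum shifts in a similar way under stochastic gradients.

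\newpage
\onecolumn
\appendices

\section{Proof of Proposition \ref{p:track}}\label{a:track}
In Appendices~\ref{a:track}--\ref{a:upper} we take $L=1$, so $\mu=1/\kappa$, and write $\eta=\eta_x$. In this appendix any $c_0\le1/960$ works, and the constants $C$ do not depend on $c_0$.

\subsection{Operators on sequences}
For sequences indexed by $\mathbb Z$, define
\[
(SX)_t=X_{t-1},\qquad D=I-S,\qquad K=(I-\gamma S)^{-1}=\sum_{j\ge0}\gamma^jS^j.
\]
We write $\|\cdot\|$ for the $\ell^2(\mathbb Z)$ norm, and inner products of sequences are taken in $\ell^2(\mathbb Z)$. These operators and their adjoints commute, so $\|A^*X\|=\|AX\|$ for every product $A$ of them. Also $\|KX\|\le\|X\|/b$. Substituting $X=(I-\gamma S)Y$ shows that
\[
\|X\|_K^2:=\inner{X}{KX}=\tfrac12\|X\|^2+\tfrac{1-\gamma^2}{2}\|KX\|^2.
\]
Consequently,
\begin{align}
\tfrac12\|X\|^2\le\|X\|_K^2\le\tfrac1b\|X\|^2,\qquad\|KX\|^2\le\tfrac2b\|X\|_K^2. \label{eq:norms}
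\end{align}
Since $(I-\gamma S)-S(I-\gamma S^{-1})=(1+\gamma)D$, we have
\begin{align}
K^*-SK=(1+\gamma)K^*KD. \label{eq:comm}
\end{align}
If $X_t=0$ for $t\le0$, then $(SKX)_1=0$. In that case \eqref{eq:comm} and the Cauchy--Schwarz inequality give
\begin{align}
|(K^*X)_1|=(1+\gamma)\Big|\sum_{j\ge0}\gamma^j(KDX)_{1+j}\Big|\le2b^{-1/2}\|KDX\|. \label{eq:trace}
\end{align}

\subsection{Inequalities for arbitrary paths}
Call a sequence \emph{eventually constant} if its difference has finite support. The following lemma does not involve the algorithm.

\begin{lemma}\label{l:mult}
Let $x,w,\xi$ be eventually constant sequences, and let $(q_t,a_t)=\nabla f(x_t,w_t)$. Then
\begin{gather}
\tfrac\mu4\|Dw\|_K^2+\tfrac13\|Da\|^2\le\inner{Dq}{KDx}-\inner{KDa}{Dw}+7\|Dx\|_K^2,\label{eq:saddle}\\
\|Dq\|_K^2\le\|Dx\|_K^2+\|Dw\|_K^2.\label{eq:lip}
\end{gather}
If $\xi_t$ is a subgradient at $x_t$ of a fixed convex function for all $t$, then $\inner{KD\xi}{Dx}\ge0$.
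\end{lemma}

\begin{proof}
Let $\omega_{-1}=1$, let $\omega_k=b^2\gamma^{k-1}$ for $k\ge1$, and let $\omega_k=0$ otherwise. For an array $Z_{t,i}$, put $\mathcal S[Z]=\sum_{t,i}\omega_{t-i}Z_{t,i}$. For eventually constant sequences $\varphi,A,X$, the following sums converge absolutely, and we claim that
\begin{align*}
\mathcal S[\varphi_t-\varphi_i]&=0,&\mathcal S[\inner{A_t}{X_t-X_i}]&=\inner{DA}{KDX},\\
\mathcal S[\inner{A_i}{X_i-X_t}]&=\inner{KDA}{DX},&\mathcal S[|X_t-X_i|^2]&=2\|DX\|_K^2.
\end{align*}
The first identity holds because $\sum_t(\varphi_t-\varphi_{t-k})=k(\varphi_{+\infty}-\varphi_{-\infty})$ and $\sum_kk\omega_k=0$. For the second, observe that
\[
\sum_k\omega_k(X_t-X_{t-k})=-(DX)_{t+1}+b(KDX)_t=(KDX)_t-(KDX)_{t+1},
\]
and sum by parts. The third follows from the first two and the identity
$\inner{A_i}{X_i-X_t}=\inner{X_t}{A_t-A_i}+\inner{A_i}{X_i}-\inner{A_t}{X_t}$.
The fourth is the sum of the second and third with $A=X$.

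Applying $\mathcal S$ to $g(x_i)-g(x_t)\le\inner{\xi_i}{x_i-x_t}$, for any convex $g$, proves the last claim of the lemma. Applying it to $|q_t-q_i|^2\le|x_t-x_i|^2+|w_t-w_i|^2$ proves \eqref{eq:lip}.

For \eqref{eq:saddle}, smoothness gives
\[
f(x_t,w_t)-f(x_i,w_t)\le\inner{q_t}{x_t-x_i}+\tfrac12|x_t-x_i|^2.
\]
The function $f(x_i,\cdot)$ is $1$-smooth and $\mu$-strongly concave. Hence $f(x_i,w_i)+\inner{a_i}{w_t-w_i}-f(x_i,w_t)$ is at least $\frac\mu2|w_t-w_i|^2$, and also at least $\frac12|\nabla_2f(x_i,w_t)-a_i|^2$ \cite[Theorem 2.1.5]{nesterov}. Average these two bounds with weights $\frac14$ and $\frac34$, and use
\[
|\nabla_2f(x_i,w_t)-a_i|^2\ge\tfrac89|a_t-a_i|^2-8|x_t-x_i|^2.
\]
We obtain
\[
f(x_t,w_t)-f(x_i,w_i)+\tfrac\mu8|w_t-w_i|^2+\tfrac13|a_t-a_i|^2\le\inner{q_t}{x_t-x_i}-\inner{a_i}{w_i-w_t}+\tfrac72|x_t-x_i|^2.
\]
Applying $\mathcal S$ and then \eqref{eq:norms} proves \eqref{eq:saddle}.
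\end{proof}

\subsection{Application to the iterates}
Put
\begin{align}
w_t=y_{t-1}+\gamma p_{t-1},\quad v_t=y_t-w_t=p_t-\gamma p_{t-1},\quad(q_t,a_t)=\nabla f(x_t,w_t),\quad\hat q_t=\nabla_1f(x_t,y_t). \label{eq:defs}
\end{align}
For $t\ge1$, the optimality conditions of the two proximal steps are
\begin{align}
\xi_t+\hat q_{t-1}=-\eta^{-1}(d_t-\beta d_{t-1}),\qquad a_t-\zeta_t=2v_t. \label{eq:opt}
\end{align}
By smoothness, they imply for $t\ge1$ that
\begin{align}
|\rho_t|\le3|v_t|+|d_t|\le3\ell_t,\qquad|\xi_t+\hat q_t|\le C'\ell_t. \label{eq:res}
\end{align}

Fix $0\le s<T$ and put $\ell=\ell_s+\ell_T$. For the rest of this appendix, freeze $(x_t,y_t,\xi_t,\zeta_t)$ at its value at time $s$ for $t\le s$, and at its value at time $T$ for $t\ge T$. Define $d=Dx$, $p=Dy$ and the sequences \eqref{eq:defs} from the frozen ones. Then
\[
Kv=p,\qquad Dw=p-Dv,\qquad\|p\|\le\|v\|/b.
\]
Consider the residuals $r^x=\xi+S\hat q+\eta^{-1}(I-\beta S)d$ and $r^y=a-\zeta-2v$. By \eqref{eq:opt} they vanish for $s+2\le t\le T$. They are constant for $t\le s$ and for $t\ge T+2$. By \eqref{eq:opt}, \eqref{eq:res} and smoothness, all their entries have norm at most $C'\ell$, with one exception: if $s=0$, they equal $u_0$ and $\rho_0$ for $t\le0$. Set $(\bar u,\bar\rho)=(u_0,\rho_0)$ if $s=0$, and $(\bar u,\bar\rho)=(0,0)$ otherwise. Then $J_s=|\bar u|^2+|\bar\rho|^2/(\eta b^2)$. Moreover, $Dr^x$ and $Dr^y$ are impulses $-\bar u$ and $-\bar\rho$ at time $1$, plus sequences of norm at most $C'\ell$. By \eqref{eq:trace},
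\begin{align}
|\inner{KDr^x}{d}|\le2b^{-1/2}|\bar u|\,\|KDd\|+C'\ell\|d\|,\qquad
|\inner{KDr^y}{p}|\le2b^{-3/2}|\bar\rho|\,\|Dp\|+C'\ell\|p\|. \label{eq:imp}
\end{align}

Lemma~\ref{l:mult}, applied to $g$ and to $h$, shows that $\inner{KD\xi}{d}$ and $\inner{KD\zeta}{p}$ are nonnegative. Adding them to the right side of \eqref{eq:saddle} yields
\begin{align}
\tfrac\mu4\|Dw\|_K^2+\tfrac13\|Da\|^2\le7\|d\|_K^2+\underbrace{\inner{Dq}{Kd}+\inner{KD\xi}{d}}_{I_x}+\underbrace{\inner{KD\zeta}{p}-\inner{KDa}{Dw}}_{I_y}. \label{eq:master}
\end{align}
Our goal is to bound $E:=\mu\|Dw\|_K^2+\|Dp\|^2$.

\emph{Step 1: quantities controlled by $E$.}
Since $I-\gamma S=bI+\gamma D$ and $Kp=KDw+Dp$,
\[
v=b^2Kp+b\gamma KDp+\gamma Dp=b^2KDw+(b^2I+b\gamma K+\gamma I)Dp.
\]
As $b^2+2\gamma\le2$, this gives $\|v\|\le b^2\|KDw\|+2\|Dp\|$. Using \eqref{eq:norms}, \eqref{eq:lip} and $\kappa^{-1}\le b\le1$, we get
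\begin{align}
\|v\|^2\le(4\kappa b^3+8)E,\qquad\frac{\|v\|^2}{b^2}\le\frac{12\kappa}{b}E,\qquad\|KDq\|^2\le\frac2b\big(\|d\|_K^2+\kappa E\big). \label{eq:vE}
\end{align}

\emph{Step 2: the ascent term.}
Use $Dw=p-Dv$, $D(a-\zeta)=2Dv+Dr^y$ and $KDv=Dp$. Since $2\inner{Dp}{p}=\|Dp\|^2$ and $\|K^*Dv\|=\|Dp\|$,
\begin{align}
I_y&=-\inner{KD(a-\zeta)}{p}+\inner{Da}{K^*Dv}\le-\|Dp\|^2+\|Da\|\,\|Dp\|+|\inner{KDr^y}{p}|\nonumber\\
&\le-\tfrac14\|Dp\|^2+\tfrac13\|Da\|^2+\big(2b^{-3/2}|\bar\rho|+C'\ell\big)\sqrt E. \label{eq:Iy}
\end{align}

\emph{Step 3: the descent term.}
Substituting $D\xi=-SD\hat q-\eta^{-1}(I-\beta S)Dd+Dr^x$ gives
\begin{align}
I_x=\inner{(K^*-SK)Dq}{d}+\inner{SKD(q-\hat q)}{d}-\eta^{-1}\inner{K(I-\beta S)Dd}{d}+\inner{KDr^x}{d}. \label{eq:Ixsplit}
\end{align}
By \eqref{eq:comm}, the first term is at most $2\|KDq\|\,\|KDd\|$. Since $\|q-\hat q\|\le\|v\|$, the second is at most $b^{-1}\|v\|\,\|KDd\|$. For the third, let $z=e^{i\theta}$. As $|\beta|\le\frac14$,
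\[
\re\frac{(1-\beta z)(1-z)}{1-\gamma z}=\frac{(1-\cos\theta)\,[\,1+\gamma-\beta(2\cos\theta+b)\,]}{|1-\gamma z|^2}\ge\frac18\,\frac{|1-z|^2}{|1-\gamma z|^2}.
\]
Parseval's identity therefore gives $\inner{K(I-\beta S)Dd}{d}\ge\frac18\|KDd\|^2$. Together with \eqref{eq:imp},
\begin{align}
I_x&\le\Big(2\|KDq\|+\frac{\|v\|}{b}+\frac{2|\bar u|}{\sqrt b}\Big)\|KDd\|-\frac{\|KDd\|^2}{8\eta}+C'\ell\|d\|\nonumber\\
&\overset{(i)}\le6\eta\Big(4\|KDq\|^2+\frac{\|v\|^2}{b^2}+\frac{4|\bar u|^2}{b}\Big)+C'\ell\|d\|\nonumber\\
&\overset{(ii)}\le\frac{48\eta}{b}\|d\|_K^2+\frac{120\eta\kappa}{b}E+\frac{24\eta}{b}|\bar u|^2+C'\ell\|d\|, \label{eq:Ix}
\end{align}
where (i) maximizes over $\|KDd\|$ and (ii) uses \eqref{eq:vE}.

\emph{Step 4: conclusion.}
Insert \eqref{eq:Iy} and \eqref{eq:Ix} into \eqref{eq:master}. Since $\eta\kappa/b\le1/960$ and $\|d\|_K^2\le\|d\|^2/b$,
\[
\frac E8\le\frac8b\|d\|^2+\frac{24\eta}{b}|\bar u|^2+\big(2b^{-3/2}|\bar\rho|+C'\ell\big)\sqrt E+C'\ell\|d\|.
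\]
Young's inequality gives $E\le\frac Cb(\|d\|^2+\eta J_s)+C'\ell^2$. By \eqref{eq:vE},
\[
b^2\|p\|^2\le\|v\|^2\le C(\kappa b^2+b^{-1})(\|d\|^2+\eta J_s)+C'\ell^2.
\]
Here $\|d\|^2=\Sigma^x_{s,T}$ and $\|p\|^2=\sum_{t=s+1}^T|p_t|^2$. On $s<t\le T$, the frozen $v_t$ differs from the true one only at $t=s+1$, and by at most $\ell_s$. Thus \eqref{eq:res} and $|\rho_0|^2\le\eta J$ give
$\sum_{t=s}^T|\rho_t|^2\le C(\|v\|^2+\|d\|^2+\ell^2)+\eta J_s$.
This proves the proposition. \hfill$\square$

\section{Proof of Proposition \ref{p:desc}}
We return to the true iterates. For $s<t\le T$, smoothness of $f$, convexity of $g$ and \eqref{eq:opt} give
\[
F(x_t,y_{t-1})-F(x_{t-1},y_{t-1})\le\inner{\hat q_{t-1}+\xi_t}{d_t}+\tfrac12|d_t|^2=-\eta^{-1}\inner{d_t-\beta d_{t-1}}{d_t}+\tfrac12|d_t|^2.
\]
Concavity of $F(x_t,\cdot)$ gives
\[
F(x_t,y_t)-F(x_t,y_{t-1})\le\inner{\nabla_2f(x_t,y_{t-1})-\zeta_{t-1}}{p_t}\le(|\rho_{t-1}|+|d_t|)|p_t|\le\tfrac1b\big(|\rho_{t-1}|^2+|d_t|^2+b^2|p_t|^2\big).
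\]
The vector $\rho_t$ is a supergradient of the $\mu$-strongly concave function $F(x_t,\cdot)$ at $y_t$. Hence
\begin{align}
|y_t-y^*(x_t)|\le\kappa|\rho_t|,\qquad0\le\Psi(x_t)-F(x_t,y_t)\le\tfrac\kappa2|\rho_t|^2. \label{eq:gap}
\end{align}
In particular, $F(x_s,y_s)-F(x_T,y_T)\le\Delta_s+C'\ell_T^2$. Also,
$\sum_{t=s+1}^T\inner{d_t-\beta d_{t-1}}{d_t}\ge\frac34\Sigma^x_{s,T}-\ell_s^2$.
Summing over $t$, and using Proposition~\ref{p:track} with $\kappa b^2+b^{-1}\le2\kappa$, we obtain
\[
\frac{\Sigma^x_{s,T}}{2\eta}\le\Delta_s+\frac{\Sigma^x_{s,T}+\Sigma^y_{s,T}}{b}+C'\ell^2\le\Delta_s+\frac{C\kappa}{b}\big(\Sigma^x_{s,T}+\eta J_s\big)+C'\ell^2.
\]
We now fix $c_0=\min\{1/960,1/(4C)\}$ with this $C$. Then $C\kappa/b\le1/(4\eta)$, and rearranging proves the claim. \hfill$\square$

\section{Proof of Corollary \ref{c:inf}}
Suppose first that $g$ and $h$ have bounded domains. Then $\ell_T$ is bounded in $T$, so Propositions~\ref{p:track} and~\ref{p:desc} show that $\sum_t|d_t|^2$ and $\sum_t|p_t|^2$ are finite. Hence $\ell_T\to0$, and the corollary follows by letting $T\to\infty$ in the two propositions.

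In general, fix $T>s$. Add to $g$ the indicator of a closed ball $\mathcal B$ containing $x_0,\ldots,x_T$. Add to $h$ the indicator of a closed ball containing $y_0,\ldots,y_T$ and $y^*(\mathcal B)$. The iterates and subgradients up to time $T$ do not change. The function $\Psi$ does not change on $\mathcal B$, so $\Delta_s$ does not increase. The bounded case therefore gives the claimed bounds for $\Sigma^x_{s,T}$ and $\Sigma^y_{s,T}$. These bounds do not depend on the balls or on $T$, so we may let $T\to\infty$. \hfill$\square$

\section{Proof of Theorem \ref{t:upper}}\label{a:upper}
\emph{Part (a).} By \eqref{eq:opt}, Proposition~\ref{p:phi} and \eqref{eq:gap}, for $t\ge1$,
\begin{align*}
\cG(x_t)&\le|\xi_t+\hat q_{t-1}|+|\nabla\Phi(x_t)-\nabla\Phi(x_{t-1})|+|\nabla\Phi(x_{t-1})-\hat q_{t-1}|\\
&\le\eta^{-1}(|d_t|+|d_{t-1}|)+2\kappa|d_t|+\kappa|\rho_{t-1}|.
\end{align*}
Square, sum and apply Corollary~\ref{c:inf}. Since $\kappa^2/b\le\eta^{-2}$, for every $s\ge0$ we get
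\begin{align}
\sum_{t>s}\cG(x_t)^2\le C\Big(\frac1\eta+\kappa^3b^2\eta\Big)(\Delta_s+J_s)+C'\ell_s^2. \label{eq:tail}
\end{align}
The case $s=0$ is the stated bound. In particular $\cG(x_t)\to0$. As $\nabla\Phi$ is continuous and $\partial g$ has a closed graph, every limit point is critical.

\emph{Part (b).} We find an early time $s\ge1$ at which both $\Delta_s$ and $\ell_s$ are small enough, and apply \eqref{eq:tail} there. Define
\[
M(z)=\min_x\{\Psi(x)+|x-z|^2\},\qquad z_t=x_t+\tfrac{\beta}{1-\beta}d_t,\qquad\delta_t=|d_t|^2+|d_{t-1}|^2.
\]
By \eqref{eq:opt}, $z_t-z_{t-1}=-\bex(\xi_t+\hat q_{t-1})$. Both $|z_t-z_{t-1}|^2$ and $|x_t-z_{t-1}|^2$ are at most $C\delta_t$. Let $\hat x$ attain the minimum in $M(z_{t-1})$. Using it as a test point in $M(z_t)$ gives
\[
M(z_t)-M(z_{t-1})\le|\hat x-z_t|^2-|\hat x-z_{t-1}|^2\le2\bex\inner{\xi_t+\hat q_{t-1}}{\hat x-x_t}+C\delta_t.
\]
We bound the inner product using three inequalities:
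\begin{align*}
\inner{\hat q_{t-1}-\hat q_t}{\hat x-x_t}&\le|d_t|^2+|p_t|^2+\tfrac14|\hat x-x_t|^2,\\
\inner{\xi_t+\hat q_t}{\hat x-x_t}&\le F(\hat x,y_t)-F(x_t,y_t)+\tfrac12|\hat x-x_t|^2\le\Psi(\hat x)-\Psi(x_t)+\tfrac\kappa2|\rho_t|^2+\tfrac12|\hat x-x_t|^2,\\
\Psi(\hat x)-\Psi(x_t)&\le|x_t-z_{t-1}|^2-|\hat x-z_{t-1}|^2\le-\tfrac34|\hat x-x_t|^2+4|x_t-z_{t-1}|^2.
\end{align*}
The first uses smoothness. The second uses smoothness, convexity of $g$ and \eqref{eq:gap}. The third uses the minimality of $\hat x$. The terms $|\hat x-x_t|^2$ cancel in the sum. Since $\kappa b^2\ge1$,
\[
M(z_t)-M(z_{t-1})\le C\delta_t+C\eta\kappa\big(|\rho_t|^2+b^2|p_t|^2\big).
\]
Sum this inequality, use $M(z_0)\le\Psi(x_0)$, and apply Corollary~\ref{c:inf}. For all $t$,
\[
M(z_t)\le\Psi(x_0)+C\Big(\eta+\eta^2\kappa^2b^2+\frac{\eta^2\kappa}{b}\Big)(\Delta_0+J)\le\Psi(x_0)+\frac C\kappa(\Delta_0+J),
\]
where the last step uses the choice of $\eta$.

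Next, $\Psi(x)\ge F(x,y^*(x_t))\ge\Psi(x_t)-\cG(x_t)|x-x_t|-\frac12|x-x_t|^2$, and $|x-z_t|^2\ge\frac34|x-x_t|^2-3|x_t-z_t|^2$. Minimizing the sum over $x$ gives $M(z_t)\ge\Psi(x_t)-\cG(x_t)^2-\ell_t^2$. Hence
\[
\Delta_t\le\Delta_0+\frac C\kappa(\Delta_0+J)+\cG(x_t)^2+\ell_t^2\qquad(t\ge1).
\]
By part (a) and Corollary~\ref{c:inf}, $\sum_{t\ge1}(\cG(x_t)^2+\ell_t^2)\le C'(\Delta_0+J)$. So for any integer $T_0\ge1$, some $s\in[1,T_0]$ has $\cG(x_s)^2+\ell_s^2\le C'(\Delta_0+J)/T_0$. Since $1/\eta\le C\kappa^{3/2}$, every factor $C'$ is polynomial in $\kappa$. Taking $T_0$ to be a sufficiently large polynomial in $\kappa$ and applying \eqref{eq:tail} at this $s$ gives
\[
\sum_{t>T_0}\cG(x_t)^2\le C\Big(\frac1\eta+\kappa^3b^2\eta\Big)\Big(\Delta_0+\frac J\kappa\Big)\le C\Big(\frac\kappa b+\kappa^{3/2}b\Big)\Big(\Delta_0+\frac J\kappa\Big).
\]
Finally, \eqref{eq:class} allows $\Delta_0+J/\kappa\le\Delta$, which gives the bound on $T(\epsilon)$. \hfill$\square$

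\section{Proof of Proposition \ref{p:plant}}\label{a:plant}
From here on $L=\Delta=1$ and $g=h=0$, and the auxiliary notation of the preceding appendices is no longer in force. We add one minimization variable $s$ that acts as a clock. During the first iterations, it triggers small forces that place the other variables on a scaled copy of the orbit. Constants in $\cO(\epsilon)$ may depend on the parameters and on the orbit.

\emph{The clock.} For $H>0$, let $r_H$ be the $C^1$ function with $r_H(s)=s$ for $s\le H$, whose derivative decreases linearly to zero on $[H,2H]$ and vanishes afterwards. Then $r_H\le3H/2$, and $r_H'$ is $1/H$-Lipschitz. Put $\alpha_j=\bex(1-\beta^j)$ and $\alpha_\pm=\bex(1\pm|\beta|)$, so that $0<\alpha_-\le\alpha_j\le\alpha_+$ for $j\ge1$. Fix an integer $n\ge4\alpha_+/\alpha_-$ and let $\tau=\min\{1/8,1/(n\alpha_+)\}$. The heavy-ball iterates for $-\tau r_1$, started at rest at $s_0=0$, satisfy
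\[
s_t=\tau\sum_{i<t}\alpha_{t-i}\,r_1'(s_i).
\]
For $t\le n$ we have $s_t\le1$, so $s_t=\tau(\alpha_1+\dots+\alpha_t)$ is strictly increasing. For $t\ge n$ we have $s_t\ge\tau n\alpha_-\ge4\tau\alpha_+>s_3$. Hence, for $j=1,2,3$, there is a smooth compactly supported function $\phi_j$ that equals $1$ near $s_j$ and vanishes near every $s_t$ with $t\ne j$.

\emph{The instance.} Let $\chi(x,y)$ be smooth, compactly supported and equal to $1$ on the unit ball. Put $\lambda=2\epsilon/G$ and $H=1/(8\lambda\sigma)$, and define
\[
f(s,x,y)=-\tau r_1(s)+\lambda^2f_1(x/\lambda,y/\lambda)-\lambda\sigma\,r_H(x^{(1)})+\chi(x,y)\sum_{j=1}^3\phi_j(s)\big(\inner{U_j}{x}+\inner{V_j}{y}\big).
\]
The third term is omitted if $\sigma=0$. Start at $s=0$, $x=0$ and the best response $y_0$, which is $\cO(\epsilon)$. The $s$-derivative of the last term vanishes at every $s_t$. So the clock follows the sequence above, whatever the vectors $U_j,V_j$ are.

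Set $V_1=U_3=0$. Then $x_1,y_1=\cO(\epsilon)$. In iteration $t$, the descent step is evaluated at clock value $s_t$ and the ascent step at $s_{t+1}$. We can therefore choose $U_1,V_2,U_2,V_3$, in this order, so that
\[
x_2=\lambda X_2,\qquad y_2=\lambda Y_2,\qquad x_3=\lambda X_3,\qquad y_3=\lambda Y_3.
\]
These vectors and all $(x,y)$-arguments involved are $\cO(\epsilon)$, so $\chi=1$ near those arguments for small $\epsilon$. The last term of $f$ affects no later update. Thus $(x_t,y_t)=\lambda(X_t,Y_t)$ for $2\le t\le H/\lambda=G^2/(32\sigma\epsilon^2)$, and for all $t\ge2$ if $\sigma=0$. For $t\ge4$ in this range, $|\nabla\Phi(s_t,x_t)|\ge\lambda G=2\epsilon$. For $t\le3$, $|\partial_s\Phi(s_t,x_t)|=\tau>\epsilon$.

\emph{Admissibility.} The last term of $f$ is $\cO(\epsilon)$ in the $C^2$ norm, and the gradient of the third term is $\cO(\epsilon^2)$-Lipschitz. For small $\epsilon$, $f$ is therefore $1$-smooth and $\mu$-strongly concave in $y$. Moreover,
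\[
\Phi(0)-\inf\Phi+|\nabla\Phi(0)|^2\le\tfrac32\tau+\tfrac3{16}+\tau^2+\cO(\epsilon)<1,
\]
so \eqref{eq:class} holds. \hfill$\square$

\section{Proof of Proposition \ref{p:drift}}\label{a:drift}
For $x,y\in\R^2$, put $e=y^{(1)}-kx^{(1)}$ and
\begin{align}
f_1(x,y)=\tfrac14x^{(2)}y^{(2)}-4\mu\big(e^2+e\,y^{(2)}+(y^{(2)})^2\big). \label{eq:driftmodel}
\end{align}
This function is $4\mu$-strongly concave in $y$. Its Hessian has norm at most $\frac14+12\mu(1+k^2)\le\frac12$, and $\Phi_1(x)=(x^{(2)})^2/(192\mu)\ge0$. So it is a model. Where $y^{(2)}=0$,
\[
\nabla_1f_1=(8\mu ke,\ 0),\qquad\nabla_2f_1=\big(-8\mu e,\ \tfrac14x^{(2)}-4\mu e\big).
\]
Let $\Lambda=k/(8\mu\bey)$ and
\[
X_t=(t,\,-16\mu\Lambda),\qquad Y_t=(kt+bk-\Lambda,\ 0).
\]
At $(X_{t+1},\widetilde Y_t)$ we have $e=-\Lambda$, so $\eta_y\nabla_2f_1=(bk,0)=Y_{t+1}-\widetilde Y_t$. This is the ascent update. At $(X_t,Y_t)$ we have $e=bk-\Lambda$. Since $X_{t+1}-\widetilde X_t=(1-\beta,0)$, the descent update holds for the tilt
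\[
\sigma_k=\frac1{\bex}+8\mu k(bk-\Lambda)=\frac1{\bex}-\frac{k^2}{\bey}(1-8\mu\eta_y)\le\frac1{\bex}-\frac{k^2}{2\bey}.
\]
Finally, $\nabla\Phi_1(X_t)-\sigma_ke_1=(-\sigma_k,-\Lambda/6)$ and $\Lambda/6=k\kappa/(48\bey)$. \hfill$\square$

\medskip
To justify Remark 2, take $k>0$ small enough that $\sigma_k>0$, and use this orbit in Appendix~\ref{a:plant}. For order $\epsilon^{-2}$ iterations, the second coordinate of $y_t-y^*(x_t)$ equals $\frac23\lambda\Lambda=\Theta(\epsilon)$, while the increments of the minimization variables stay bounded. All points involved lie in balls of radius $\cO(1/\epsilon)$. Adding these balls as constraints meets the compactness assumptions of \cite{source} without changing these iterates. The bound in \cite[Proposition 3]{source} is linear in the diameter and decays geometrically in $t$, so it fails for small $\epsilon$.

\section{Proof of Proposition \ref{p:rot}}\label{a:rot}
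Identify $\R^2$ with $\mathbb C$, and consider sequences $X_t=Xz^t$ and $Y_t=Yz^t$. For $\hat m\in\mathbb C$, define
\[
P=(z-1)(1-\beta/z),\qquad W=(1-1/z)(1-\gamma/z),\qquad R=\hat m+(1-\hat m)W.
\]
Then $\widetilde Y_t=z(1-W)Y_t$. Suppose that the gradients used in the two updates are $BY_t$ and $BX_{t+1}-(\hat m/\eta_y)\widetilde Y_t$. The updates then read $PX=-\eta_xBY$ and $RY=\eta_yBX$. For $B>0$, they have a solution with $X,Y\ne0$ exactly when
\begin{align}
PR=-\eta_x\eta_yB^2. \label{eq:char}
\end{align}

\subsection{The case $\eta_y>16$}
Take $f_1=B\re(\bar xy)-|y|^2/8$ with $0<B\le\frac14$. This is a model with $\Phi_1=2B^2|x|^2$ and $\hat m=\eta_y/4$. The monic quadratic $z^2R$ takes the value $\hat m>4$ at $z=1$, so it has a root with $|z|>1$. By continuity of roots, so does the monic quartic $z^3(PR+\eta_x\eta_yB^2)$ when $B$ is small. The corresponding sequence has $|X_t|\ge|X|>0$ for $t\ge0$, so it is an orbit with tilt zero.

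\subsection{The case $\eta_y\le16$ and $\gamma\ge0.9$}
Let $\delta\in(0,1)$ be the small absolute constant fixed in Step 2. The constant $\kappa_0$ is chosen after $\delta$. Put $m=4\mu\eta_y\le64/\kappa$, and
\[
\nu=\begin{cases}\delta\sqrt m,&b\le\delta\sqrt m,\\0,&\text{otherwise,}\end{cases}\qquad\text{so that}\qquad b+\nu\ge\tfrac\delta2(b+\sqrt m).
\]
For $z=e^{i\theta}$,
\[
P=-(1+\beta)(1-\cos\theta)+i(1-\beta)\sin\theta,\qquad
W=(1-\cos\theta)(b-2\gamma\cos\theta)+i\sin\theta\,\big(b+2\gamma(1-\cos\theta)\big).
\]
For large $\kappa_0$ and $0<\theta\le4\sqrt m$, this gives
\begin{align}
-\theta^2\le\re W\le-\tfrac34\theta^2,\qquad\tfrac12b\theta\le\im W\le\theta(b+\theta^2). \label{eq:W}
\end{align}

\emph{Step 1: choosing the frequency.}
Set $\hat m=m+i\nu\theta$. For $0<\theta\le2\sqrt m$, \eqref{eq:W} yields
\begin{gather*}
\im R=\nu\theta(1-\re W)+(1-m)\im W\ge\tfrac14(b+\nu)\theta,\\
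\re R=m+(1-m)\re W+\nu\theta\im W,\qquad|R|\le C\sqrt m\,(b+\sqrt m).
\end{gather*}
Thus $\arg R\in(0,\pi)$ and $\arg P\in(\pi/2,\pi)$ depend continuously on $\theta$. Their sum tends to $\pi/2$ as $\theta\to0$. At $\theta=2\sqrt m$ we have $\re R\le-2m+Cm^{3/2}<0$, so the sum exceeds $\pi$. Hence $PR$ is a negative real number for some $\theta\in(0,2\sqrt m)$. Fix this $\theta$, and define $B>0$ by \eqref{eq:char}. Taking imaginary parts in $P=-\eta_x\eta_yB^2\,\overline R/|R|^2$ gives
\[
B^2=\frac{|R|^2\,\im P}{\eta_x\eta_y\,\im R}\le\frac{C(1-\beta)\,m\,(b+\sqrt m)^2}{\eta_x\eta_y\,(b+\nu)}\le\frac C\delta\cdot\frac{b+\kappa^{-1/2}}{\kappa\,\bex}.
\]
So $B\le\frac14$ when $C_1$ is large enough. If $\nu=0$, the model $B\re(\bar xy)-2\mu|y|^2$ has $\hat m=m$, and we are done.

\emph{Step 2: realizing the imaginary part of $\hat m$.}
Let $\nu>0$. The term $i\nu\theta$ represents a force tangent to the circle. We obtain it from a second variable that rotates at a multiple of the frequency. Let $k=\lceil2\sqrt m/\theta\rceil$, so that $k\theta\in[2\sqrt m,4\sqrt m]$. Let $W_2$ be the value of $W$ at $z^k$, and put
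\[
\hat m_2=-\frac{W_2}{1-W_2}=\frac{|W_2|^2-W_2}{|1-W_2|^2},\qquad\text{so that}\qquad\hat m_2+(1-\hat m_2)W_2=0.
\]
By \eqref{eq:W} and $b\le\delta\sqrt m$, we have $-\re W_2\in[3m,16m]$ and $0<\im W_2\le5\delta m$. We can therefore write
\[
\hat m=\eta_y(4\mu+i\varsigma_1),\qquad\hat m_2=\eta_y(\mu_2-i\varsigma_2),
\]
where
\[
0<k\varsigma_1\le16\delta\mu,\qquad8\mu\le\mu_2\le80\mu,\qquad0<\varsigma_2\le20\delta\mu.
\]
Put $A=\varsigma_1/k$ and $\varrho=\sqrt{A/\varsigma_2}$. Fix a smooth function $\chi$ that is supported in $[\frac12,2]$ and equals $1$ near $1$. For $x\in\mathbb C$ and $y=(y^{(1)},y^{(2)})\in\mathbb C^2$, define
\begin{align*}
\Gamma(y)&=A\,\chi(|y^{(1)}|)\,\chi(|y^{(2)}|/\varrho)\,\sin\big(\arg y^{(2)}-k\arg y^{(1)}\big),\\
f_1(x,y)&=B\re(\bar xy^{(1)})-2\mu|y^{(1)}|^2-\tfrac{\mu_2}2|y^{(2)}|^2+\Gamma(y).
\end{align*}
The function $\Gamma$ is smooth because $k$ is an integer. Each derivative in $y^{(1)}$ costs a factor at most $Ck$, and each derivative in $y^{(2)}$ a factor at most $C/\varrho$. So the Hessian of $\Gamma$ has norm at most
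\[
CA(k^2+\varrho^{-2})=C(k\varsigma_1+\varsigma_2)\le36C\delta\mu,
\]
where $C$ depends only on $\chi$. We fix $\delta$ so that this is at most $\mu$. Then $f_1$ is $3\mu$-strongly concave in $y$, its Hessian has norm at most $\frac14+81\mu\le\frac12$, and $\Phi_1(x)\ge f_1(x,0)=0$. Hence $f_1$ is a model.

Choose the amplitudes of $Y_t=(Y^{(1)}z^t,Y^{(2)}z^{kt})$ so that $\widetilde Y_t=(z^t,\varrho z^{kt})$. This is possible because $W,W_2\ne1$. Let $X_t=-\eta_xBY^{(1)}_t/P$. The argument of the sine vanishes at $\widetilde Y_t$ modulo $2\pi$, and the gradient of $\arg u$ is $iu/|u|^2$. Therefore $\nabla\Gamma(\widetilde Y_t)=(-i\varsigma_1\widetilde Y^{(1)}_t,\ i\varsigma_2\widetilde Y^{(2)}_t)$, and
\[
\nabla_2f_1(X_{t+1},\widetilde Y_t)=\Big(BX_{t+1}-\frac{\hat m}{\eta_y}\widetilde Y^{(1)}_t,\ -\frac{\hat m_2}{\eta_y}\widetilde Y^{(2)}_t\Big),\qquad\nabla_1f_1(X_t,Y_t)=BY^{(1)}_t.
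\]
The updates of $x$ and $y^{(1)}$ hold by \eqref{eq:char}, and that of $y^{(2)}$ holds by the choice of $\hat m_2$.

It remains to check the level. The gradient $\nabla\Phi_1(x)$ is $B$ times the first component of the best response. If that component is zero, then $\Gamma$ vanishes near the best response, and optimality in $y^{(1)}$ forces $Bx=0$. So $|\nabla\Phi_1|$ has a positive minimum on the circle $|x|=|X_0|>0$, which contains every $X_t$. \hfill$\square$

\section{Proof of Theorems \ref{t:lower} and \ref{t:main}}
\emph{Theorem~\ref{t:lower}.} By rescaling, assume $L=\Delta=1$. If $\eta_y>16$, Propositions~\ref{p:plant} and~\ref{p:rot} give $T(\epsilon)=\infty$. Let $\eta_y\le16$ and $k_*=\sqrt{\kappa/96}$. We combine Propositions~\ref{p:plant} and~\ref{p:drift}.
\begin{itemize}
\item The choice $k=0$ gives $T(\epsilon)\ge1/(32\bex\epsilon^2)$.
\item If $\sigma_{k_*}>0$, the choice $k=k_*$ and the bound $\sigma_{k_*}\le1/\bex$ give $T(\epsilon)\ge c\kappa^3\bex/(\bey^2\epsilon^2)$.
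\item If $\sigma_{k_*}\le0$, then $\sigma_k=0$ for some $k\in(0,k_*]$, and $T(\epsilon)=\infty$.
\end{itemize}
This proves the first claim. Now suppose $\bex\ge C_1(b+\kappa^{-1/2})/\kappa$. If $\gamma\ge0.9$, Proposition~\ref{p:rot} applies. If $\gamma<0.9$, then $\bey\le160$ and $1/\bex\le10\kappa/C_1$, so $\sigma_{k_*}\le0$ after enlarging $C_1$. In both cases $T(\epsilon)=\infty$. \hfill$\square$

\medskip
\emph{Theorem~\ref{t:main}.} The upper bounds follow from Theorem~\ref{t:upper}(b). For the lower bounds, take $L=1$ and suppose $\mathsf T<\infty$. Then \eqref{eq:nec} holds, and Theorem~\ref{t:lower} with the AM--GM inequality gives
\begin{align}
\mathsf T\ge\frac c{\bex}\ge\frac{c\,\kappa}{C_1(b+\kappa^{-1/2})},\qquad\mathsf T\ge\frac{c\,\kappa^{3/2}b}{\eta_y}\ge\frac c{16}\kappa^{3/2}b. \label{eq:two}
\end{align}
For $b\ge\kappa^{-1/2}$ these are the two claimed terms. For any $b\in(0,2)$, the first bound is $\Omega(\kappa^{5/4})$ if $b\le\kappa^{-1/4}$, and the second is $\Omega(\kappa^{5/4})$ otherwise. If $\mathsf T=\cO(\kappa^{5/4})$, the outer bounds in \eqref{eq:two} force $b=\Theta(\kappa^{-1/4})$. The middle expressions and \eqref{eq:nec} then give $\bex=\Theta(\kappa^{-5/4})$ and $\eta_y=\Theta(1)$. \hfill$\square$

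\section{Simultaneous Updates}\label{a:sim}
Suppose that the ascent step uses $\nabla_2f(x_t,\widetilde y_t)$. Only the following changes are needed.

In Appendix~\ref{a:track}, define $(q_t,a_t)=\nabla f(x_{t-1},w_t)$, and apply \eqref{eq:saddle} and \eqref{eq:lip} to the pair $(Sx,w)$. Relations \eqref{eq:opt}--\eqref{eq:imp} remain valid. The term $\inner{Dq}{Kd}$ becomes $\inner{Dq}{KSd}$, so the first two terms of \eqref{eq:Ixsplit} become
\[
\inner{S^{-1}(K^*-SK)Dq}{d}+\inner{KD(q-S\hat q)}{d}.
\]
They obey the same bounds as before, because $\|q-S\hat q\|\le\|p\|\le\|v\|/b$.

In Appendix~\ref{a:plant}, set $U_3=V_3=0$ and use $U_1,V_1,U_2,V_2$ to reach the orbit.

In Appendix~\ref{a:drift}, take $Y^{(1)}_t=kt-\gamma k-\Lambda$. Then $\sigma_k=1/\bex-k^2(1/\bey+8\mu\gamma)$. This is still at most $1/\bex-k^2/(2\bey)$, since $\gamma<0$ implies $1/\bey\ge1/16\ge16\mu$.

In Appendix~\ref{a:rot}, replace $R$ by $zR$ in \eqref{eq:char}. The quartic in the first case becomes $z^3PR+\eta_x\eta_yB^2z^2$. In Step 1, the bounds $\re R\ge-3m$ and $b+\nu\ge\delta\sqrt m$ give $\im(zR)\ge\frac18(b+\nu)\theta$ for large $\kappa_0$. Also, $\re(zR)<0$ at $\theta=2\sqrt m$. The rest of the argument is unchanged.

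\end{document}
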